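# On the Complexity of Deterministic Variable Metric Proximal Methods with Applications to Kullback–Leibler Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized Kullback–Leibler (KL) regression can be solved with Bregman steps, or with Euclidean proximal steps in a varying metric, as in proximal Newton methods. We determine the cost of the second approach when the convex regularizer is accessible only through such steps. For a nonnegative design with $M$ observations, we give a method that reduces a known bound on the initial error by a factor $\varepsilon$ in $O(M^{1/3}\log(1/\varepsilon))$ exact steps. Each step is a regularized weighted least-squares problem over the orthant, and the constant is absolute. We then prove that every deterministic method needs $\Omega(M^{1/3})$ steps for a fixed reduction, whatever metrics it uses. The hard instances are denoising problems that the Bregman proximal gradient method with the smoothed Burg entropy solves in one iteration. Both bounds extend to $\beta$-divergences with fixed $\beta\in[1,2)$. The classical damped proximal Newton method can need $\Omega(M)$ steps.

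## 1. Introduction

Poisson inverse problems, mixture estimation and nonnegative matrix factorization lead to problems of the form

$$\min_{x\in\mathcal C}\ J(x):=F(x)+R(x),\qquad F(x)=\sum_{m=1}^M f_m(s_m(x)),\qquad s(x):=Ax+b. \tag{1}$$

Here $A\in\mathbb R^{M\times N}$, the set $\mathcal C$ is closed and convex, and $R$ is a convex regularizer. In KL regression, $\mathcal C=\mathbb R^N_{\ge0}$, $A\ge0$, $b\ge0$, and $f_m(s)=s-y_m+y_m\log(y_m/s)$ with $y_m>0$.

**Bregman Proximal Gradient Method (BPGM).** Given a mirror map $\varphi$ with Bregman divergence $D_\varphi$, this method [4, 18] iterates

$$x^{k+1}\in\operatorname*{argmin}_{x\in\mathcal C}\ \langle\nabla F(x^k),x\rangle+\tfrac1\tau D_\varphi(x,x^k)+R(x).$$

Chirinos-Rodríguez, Daniele, Févotte and Soubies [7] study which $\varphi$ make it converge linearly on KL regression. They single out the smoothed Burg entropy $\varphi_{\rm sB}(x)=-\sum_n\log(x_n+\xi)$. For an injective $A$ and $b>0$, their growth condition holds on the whole orthant with $\varphi_{\rm sB}$. With the squared Euclidean norm it holds only on bounded sets, and in their experiments the Euclidean method is sensitive to the starting point.

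**Variable metric methods.** That comparison keeps the Euclidean metric fixed. Many algorithms instead solve a sequence of problems

$$\operatorname*{argmin}_{x\in\mathcal C}\ q(x)+R(x),\qquad q\text{ a convex quadratic}, \tag{2}$$

and adapt $q$ as they go. Examples are adaptive and scaled gradient methods [5, 15], splitting methods [13], and proximal Newton methods [17, 21, 22]. Since $q$ may contain the full Hessian of $F$, poor conditioning of $A$ is no obstacle. Moreover, $D_\varphi$ is locally quadratic, so one may expect a few steps (2) to be as good as a Bregman step.

Can a good choice of metrics give a global linear rate independent of the problem? If not, what is the best rate?

**Contributions and outline.** We answer both questions for deterministic methods that treat $R$ as a black box.

In Section 2 we introduce a reweighted proximal Newton method, which gains a constant factor every $O(M^{1/3})$ steps (Theorem 2.4). The rate does not depend on $A$, $b$, $y$ or $R$. Solutions may be non-unique and may lie on the boundary. We need $s\ge0$ on $\mathcal C$, a curvature condition on the losses, and a bounded solution set containing a point where $s>0$.

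In Section 3 we apply this to KL and $\beta$-divergence regression and prove a matching lower bound (Theorem 3.3). It allows full knowledge of $F$ and arbitrary dense metrics. For KL, one BPGM step with $\varphi_{\rm sB}$ solves the hard instances. Thus, in this model, no adaptive preconditioning reproduces the smoothed Burg geometry with a subpolynomial number of steps. Throughout, we count steps (2), not arithmetic operations.

**Notation and definitions.** We write $\bar J$ for the optimal value, $\mathbf 1$ for the all-ones vector, $e_i$ for the canonical basis vectors, and $\|x\|_H^2=\langle Hx,x\rangle$. The class $\Gamma_0$ consists of the proper, convex, lower semicontinuous functions.

A point $x$ is *admissible* if $x\in\mathcal C\cap\operatorname{dom}R$ and $s(x)>0$. Given an admissible solution $\bar x$, the *error* of an admissible $x$ is

$$E(x):=J(x)-\bar J+D_F(\bar x,x)=\langle\nabla F(x),x-\bar x\rangle+R(x)-R(\bar x). \tag{3}$$

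A *step* is a call to an oracle that receives a convex quadratic $q$ and returns some solution of (2), with the value of $R$ there. A *variable metric method* is a deterministic algorithm that is given $F$, $\mathcal C$, an admissible $x^0$ and a positive number $\rho_0\ge E(x^0)$. It may perform any computation, but learns about $R$ only through steps. It outputs a point of $\mathcal C$.

## 2. The Reweighted Proximal Newton Method

We work with a class of losses whose curvature decays no faster than that of the logarithm.

**Assumption 2.1.**

1. $s(x)\ge0$ for all $x\in\mathcal C$.
2. Each $f_m\in\Gamma_0(\mathbb R)$ is $C^2$ on $(0,\infty)$. On this interval, $f_m''$ is positive and nonincreasing, and $s^2f_m''(s)$ is nondecreasing.
3. $R\in\Gamma_0(\mathbb R^N)$, and the solution set is bounded and contains an admissible point $\bar x$.

We fix the constants

$$\theta=\tfrac1{2000},\qquad \lambda=10\theta,\qquad W=4M^{1/3}.$$

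Let $x$ be admissible and write $s_m=s_m(x)$. For $t>-1$, define

$$h_m(t)=f_m(s_m+s_mt)-f_m(s_m)-s_mt\,f_m'(s_m),$$

$$\psi_m=h_m',\qquad \gamma_m(t)=t\psi_m(t),\qquad w_m(t)=\psi_m(t)/t,$$

with $w_m(0)=\kappa_m:=s_m^2f_m''(s_m)$. For $c\ge1$, put

$$B_m(c)=\int_1^c t^2|w_m'(t)|\,dt,\qquad \chi_m(t,c)=w_m(c)t^2+B_m(c).$$

For the KL loss, $h_m(t)=y_m(t-\log(1+t))$ and $w_m(c)=y_m/(1+c)$. Raising $c$ flattens the quadratic $\chi_m(\cdot,c)$ at the price $B_m(c)$.

**Lemma 2.2.** *Under Assumption 2.1, the following hold for each $m$, whose index we omit.*

*(i) $\psi$ is increasing and concave, and $0\le h\le\gamma$. The function $w$ is nonincreasing, and $w(t)$ lies between $\kappa$ and $\kappa/(1+t)$.*

*(ii) $\gamma(t)\ge\kappa t^2/2$ for $t\le1$, and $\gamma(t)\ge\kappa t/2$ for $t\ge1$. For $t\ge-\theta$, we have $\psi(t)^2\le2\kappa\gamma(t)$ and $\psi(t)\ge-2\kappa\theta$.*

*(iii) $B(c)\le\gamma(c)$ and $\partial_c\chi(t,c)=|w'(c)|(c^2-t^2)$.*

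*(iv) The function $\chi^*(t):=\min_{c\ge1}\chi(t,c)$ is convex, and $\gamma(t)\le3\chi^*(t)$ for $t\ge-\theta$.*

*Proof.* The derivative $\psi'(t)=s^2f''(s+st)$ is positive and nonincreasing, and lies between $\kappa$ and $\kappa/(1+t)^2$. The formula $w(t)=\int_0^1\psi'(\tau t)\,d\tau$ and the convexity of $h$ give (i). Item (ii) follows from the bounds on $w$ and the identity $\psi^2=w\gamma$.

For $t\ge1$ we have $t^2|w'(t)|=\psi(t)-t\psi'(t)\le\psi(t)$, so $B(c)\le c\psi(c)$. Differentiation gives the rest of (iii).

By (iii), the minimum in (iv) is attained at $c=\max\{1,|t|\}$. Hence $\chi^*$ has the nondecreasing derivative $2t\,w(\max\{1,|t|\})$. For $t\ge1$ we have $\chi^*(t)=\gamma(t)+B(t)\ge\gamma(t)$. For $-\theta\le t\le1$ we have $\chi^*(t)\ge\kappa t^2/2$ and $\gamma(t)\le\kappa t^2/(1-\theta)$. ∎

The method proceeds in phases. A phase receives an admissible $x$ and a number $\rho>0$. Set $\eta=\theta\rho/40$ and

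$$\ell(v)=\langle\nabla F(x),v-x\rangle+R(v)-R(x),\qquad d_m(v)=\theta\,\frac{s_m(v)-s_m}{s_m}.$$

By Assumption 2.1(1), $d_m(v)\ge-\theta$ on $\mathcal C$.

> **One phase of the Reweighted Proximal Newton method (RPN).**
>
> 1. For each $m$, let $c^0_m$ be the smallest $c\ge1$ with $\gamma_m(c)\ge\eta/M$.
> 2. For $j=0,1,\dots$, compute
> $$v^j\in\operatorname*{argmin}_{v\in\mathcal C}\ \theta\ell(v)+10\sum_m w_m(c^j_m)\,d_m(v)^2, \tag{4}$$
> and set $d^j=d(v^j)$ and $c^{j+1}_m=\max\{c^j_m,d^j_m\}$.
> 3. Let $\omega^j_m=w_m(c^j_m)/w_m(c^{j+1}_m)\ge1$. Call step $j$ *narrow* if $\max_m\omega^j_m\le W$, and *wide* otherwise.
> 4. Stop after $\lceil9W/\lambda\rceil$ narrow steps. Return $x^+=(1-\theta)x+\theta\hat v$, where a hat denotes the average over the narrow steps.

After division by $\theta$, problem (4) has the form (2). For the KL loss, its metric is a constant multiple of $\nabla^2F(x)$ with the contribution of row $m$ divided by $1+c^j_m$. The point $x^+$ is admissible, since $s(x^+)\ge(1-\theta)s(x)$.

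Convexity of $R$ gives, for every $v\in\mathcal C$,

$$J(x+\theta(v-x))\le J(x)+\theta\ell(v)+\sum_m h_m(d_m(v)). \tag{5}$$

The objective of (4) vanishes at $v=x$. Wherever it is nonpositive, Lemma 2.2 bounds the right side of (5) by $J(x)+3\sum_mB_m(c^j_m)$. The sublevel sets of $J$ on $\mathcal C$ are bounded, because the solution set is nonempty and bounded. Hence (4) has a solution.

We first bound the length of a phase. Put

$$X_j=\sum_m\chi_m(d^j_m,c^j_m),\qquad V_j=\theta\ell(v^j)+10X_j.$$

**Lemma 2.3.** *Let Assumption 2.1 hold and let $J(x)-\bar J\le\rho$. Then $V_j\le10\eta$ for all $j$, the phase has at most $10^4M^{1/3}$ steps, and $\hat\omega_m\le1+\lambda$ for every $m$.*

*Proof.* We regard the sequences as continued for all $j$. Comparing $v^0$ with $x$ gives $V_0\le10\sum_mB_m(c^0_m)\le10\eta$. Indeed, either $c^0_m=1$, or $B_m(c^0_m)\le\gamma_m(c^0_m)=\eta/M$. Comparing $v^{j+1}$ with $v^j$ gives

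$$V_j-V_{j+1}\ge10\sum_m\big[\chi_m(d^j_m,c^j_m)-\chi_m(d^j_m,c^{j+1}_m)\big], \tag{6}$$

and each bracket is nonnegative by Lemma 2.2(iii). Thus $V_j\le10\eta\le\rho$.

By (5) and Lemma 2.2, $-\rho\le\theta\ell(v^j)+3X_j=V_j-7X_j$. So $V$ decreases by at most $2\rho$ in total, and

$$\gamma_m(d^j_m)\le3X_j\le\rho. \tag{7}$$

*Wide steps.* Suppose $\omega^j_m>W$, and omit both indices. Then $d>c$ and $w(c)>Ww(d)$. Since $\psi$ is increasing, $d>Wc\ge4c$ and $w(d/2)\le2w(d)\le w(c)/2$. The bracket of row $m$ in (6) therefore equals

$$\int_c^d|w'(t)|(d^2-t^2)\,dt\ \ge\ \tfrac34d^2\big(w(c)-w(d/2)\big)\ \ge\ \tfrac38W^2\gamma(c)\ \ge\ 6\eta M^{-1/3}.$$

The number of wide steps is thus at most $2\rho M^{1/3}/(60\eta)\le2700M^{1/3}$. Together with the $\lceil7200M^{1/3}\rceil$ narrow steps, this gives the stated length.

*Narrow steps.* If $c^j_m>c^0_m$, then $c^j_m=d^i_m$ for some $i<j$. Hence, by (7) and the monotonicity of $\psi_m$,

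$$\prod_{i<j}\omega^i_m=\frac{w_m(c^0_m)}{w_m(c^j_m)}\le\frac{c^j_m}{c^0_m}\le\frac{\gamma_m(c^j_m)}{\gamma_m(c^0_m)}\le\frac{M\rho}{\eta}=80000M\le W^9.$$

The bound is trivial if $c^j_m=c^0_m$. By concavity of the logarithm, $\omega-1\le W\log\omega/\log W$ for $\omega\in[1,W]$. The sum of $\omega^j_m-1$ over the narrow steps is therefore at most $9W$, which gives $\hat\omega_m-1\le\lambda$. ∎

We can now prove the convergence result.

**Theorem 2.4 (Linear convergence of RPN).** *Let Assumption 2.1 hold, let $x^0$ be admissible, and let $\rho_0\ge E(x^0)$ be positive. Put $\rho_k=(1-\theta/8)^k\rho_0$, and let $x^{k+1}$ be the result of a phase with input $(x^k,\rho_k)$. Then each phase has at most $10^4M^{1/3}$ steps, and*

$$\Psi(x^k):=J(x^k)-\bar J+\lambda D_F(\bar x,x^k)\le\rho_k.$$

*In particular, for $\varepsilon\le1/2$, the gap $J-\bar J$ is at most $\varepsilon\rho_0$ after $O(M^{1/3}\log(1/\varepsilon))$ steps, with an absolute constant.*

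*Proof.* We have $\Psi\le E$. By Lemma 2.3, it suffices to show that $\Psi(x)\le\rho$ implies $\Psi(x^+)\le(1-\theta/8)\rho$.

Write $E=E(x)=-\ell(\bar x)$ and $\delta_m=s_m(\bar x)/s_m-1>-1$. Optimality of $\bar x$ gives $J(x)-\bar J\ge D_F(x,\bar x)$. Consequently,

$$E\ge\langle\nabla F(x)-\nabla F(\bar x),x-\bar x\rangle=\sum_m\gamma_m(\delta_m). \tag{8}$$

*The linear model.* Let $z^j_m=w_m(c^j_m)d^j_m$. The optimality condition of (4), tested at $\bar x$, reads

$$\theta\ell(v^j)\le-\theta E+20\sum_mz^j_m(\theta\delta_m-d^j_m)\le-\theta E+2\lambda\sum_mz^j_m\delta_m.$$

Lemma 2.3 also gives $\theta\ell(v^j)\le10\eta-10X_j$. Take the mean of these two bounds and average over the narrow steps. Since $\ell$ is convex,

$$\theta\ell(\hat v)\le-\tfrac\theta2E+5\eta-5\sum_m\hat\chi_m+\lambda\sum_m\hat z_m\delta_m, \tag{9}$$

where $\hat\chi_m$ is the average of $\chi_m(d^j_m,c^j_m)$.

*The change in $\Psi$.* We have $s_m(x^+)=s_m(1+\hat d_m)$. The three points identity gives

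$$D_F(\bar x,x^+)-D_F(\bar x,x)=\sum_m\big[\gamma_m(\hat d_m)-h_m(\hat d_m)-\psi_m(\hat d_m)\delta_m\big].$$

Add $\lambda$ times this identity to (5) with $v=\hat v$. We have $h_m+\lambda(\gamma_m-h_m)\le\gamma_m$, and Lemma 2.2(iv) with Jensen's inequality gives $\gamma_m(\hat d_m)\le3\hat\chi_m$. With (9), we obtain

$$\Psi(x^+)-\Psi(x)\le-\tfrac\theta2E+5\eta+\sum_m\Big[\lambda\delta_m\big(\hat z_m-\psi_m(\hat d_m)\big)-2\hat\chi_m\Big]. \tag{10}$$

We claim that the $m$-th bracket in (10) is at most $4\lambda^2\gamma_m(\delta_m)$. We omit the index $m$.

*Case $\delta\le1$.* Since $(z^j)^2\le\kappa\chi(d^j,c^j)$, we have $\hat z^2\le\kappa\hat\chi$. Lemma 2.2(ii) gives $\psi(\hat d)^2\le6\kappa\hat\chi$. By Young's inequality,

$$\lambda|\delta|\big(|\hat z|+|\psi(\hat d)|\big)\le\frac{\hat z^2+\psi(\hat d)^2}{4\kappa}+2\lambda^2\kappa\delta^2\le2\hat\chi+4\lambda^2\gamma(\delta).$$

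*Case $\delta>1$.* For every $j$,

$$z^j\delta\le\big(\psi(d^j)+2\kappa\theta\big)\delta+(\omega^j-1)\gamma(\delta)+\chi(d^j,c^j). \tag{11}$$

To check this, note that the three terms on the right are nonnegative.

- If $d^j<0$, the left side is negative.
- If $0\le d^j\le\delta$, then $z^j=\omega^jw(c^{j+1})d^j\le\omega^j\psi(d^j)$, and $\psi(d^j)\delta\le\gamma(\delta)$.
- If $d^j>\delta$, then $z^j\delta\le z^jd^j\le\chi(d^j,c^j)$.

Average (11) over the narrow steps. Concavity of $\psi$, the bound $\kappa\delta\le2\gamma(\delta)$ and Lemma 2.3 yield

$$\delta\big(\hat z-\psi(\hat d)\big)\le(4\theta+\lambda)\gamma(\delta)+\hat\chi.$$

As $4\theta\le\lambda\le1$, the claim follows.

Finally, $4\lambda^2\le\theta/4$ and $5\eta=\theta\rho/8$. By (8), (10) and $E\ge\Psi(x)$,

$$\Psi(x^+)\le\Psi(x)-\tfrac\theta4E+\tfrac\theta8\rho\le(1-\tfrac\theta8)\rho.\qquad∎$$

**Remark 2.5.** (a) Inequality (8) takes the place of the restricted relative strong convexity assumption of [7]. It holds automatically, because distances are measured by $F$ itself.

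(b) The constraint $v\in\mathcal C$ is part of each step, and it keeps $d_m$ away from $-1$. The theorem therefore gives no bound on a number of linear system solves. We have not optimized the constants.

**Relation to existing results.** For the KL loss, $F/\min_my_m$ is self-concordant. The analysis of [21] then bounds the number of damped proximal Newton steps by a multiple of $(J(x^0)-\bar J)/\min_my_m$. Proximal path-following [20] needs $O(\sqrt\nu)$ steps to change the path parameter by a constant factor, and here the barrier parameter is $\nu=\|y\|_1/\min_my_m\ge M$. We know of no earlier condition-free bound below $\sqrt M$, with logarithmic dependence on the accuracy, for general $R$.

The split into narrow and wide steps, which produces the exponent $1/3$, is the width reduction technique of Christiano, Kelner, Mądry, Spielman and Teng [8]. Lemma 2.3 adapts its versions for $\ell_1$ regression [6], in particular the monotone reweighting of Ene and Vladu [12]. Those results depend polynomially on $1/\varepsilon$. The extension in [1] depends on a quasi-self-concordance constant and a radius.

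Iterative refinement [2, 16] gives high accuracy, but requires a divergence with superlinear growth, whereas the KL divergence grows linearly. The potential $\Psi$ and inequality (11) overcome this. The function $\chi$ is a half-quadratic representation in the sense of [14], and the contraction by $\theta$ is in the spirit of [10].

## 3. Applications: Kullback–Leibler regression

We now take $\mathcal C=\mathbb R^N_{\ge0}$, $A\ge0$ with no zero column, $b\ge0$, $y>0$, and $R\in\Gamma_0(\mathbb R^N)$ bounded below. We treat the KL loss as the case $\beta=1$ of the $\beta$-divergences, which for $1<\beta<2$ are

$$f_m(s)=\frac{y_m^\beta}{\beta(\beta-1)}+\frac{s^\beta}{\beta}-\frac{y_ms^{\beta-1}}{\beta-1},\qquad s\ge0.$$

For all $\beta\in[1,2)$ we have $f_m\ge0$ and

$$f_m'(s)=s^{\beta-1}-y_ms^{\beta-2},\qquad f_m''(s)=(\beta-1)s^{\beta-2}+(2-\beta)y_ms^{\beta-3}. \tag{12}$$

### 3.1. Upper bound

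**Corollary 3.1.** *In this setting, let $\beta\in[1,2)$ and suppose that an admissible point exists. Then Assumption 2.1 holds, and Theorem 2.4 applies.*

*Proof.* Item (1) is clear, and item (2) follows from (12). The function $J$ is coercive on $\mathcal C$, so the solution set is nonempty and bounded (compare [7, Section 3]). Suppose a solution had $s_m(\bar x)=0$. Since $f_m'(0^+)=-\infty$, a small move towards an admissible point would decrease $J$, which is impossible. ∎

The number $\rho_0$ enters only through a logarithm, so crude bounds suffice. For the KL loss with $R\ge0$, we have $s_m(\bar x)/2-y_m\le f_m(s_m(\bar x))\le J(x^0)$. By (3), we may therefore take

$$\rho_0=\|s(x^0)\|_1+R(x^0)+2\sum_m\frac{y_m\,(J(x^0)+y_m)}{s_m(x^0)}.$$

### 3.2. Lower bound

A quadratic cannot make all coordinate directions cheap and still penalize their random combinations. The KL loss does exactly this, since a tall spike costs only its height. We exploit the difference to hide a good point, made of a few spikes, behind a sequence of bad points.

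**Proposition 3.2.** *Let $K$ be an integer with $1\le K\le M^{1/3}/400$. Suppose convex quadratics $q_1,\dots,q_K$ on $\mathbb R^M$ are presented one at a time, each depending on the earlier answers. One can give answers $a^1,\dots,a^K$ so that, afterwards, there are a polytope $\mathcal K\subset\mathbb R^M_{\ge0}$ containing $5\cdot\mathbf 1$ and an index set $T$ with $\#T\le M/64$ such that:*

*(i) each $a^k$ minimizes $q_k$ over $\mathcal K$;*

*(ii) $\sum_{m\in T}a^k_m\ge M/16$ for every $k$;*

*(iii) $\mathcal K$ contains a point $u=\frac12\mathbf 1+z+8\sqrt{KM}\sum_{k=1}^Ke_{i_k}$, where the $i_k$ are distinct, $\|z\|_\infty\le\frac18$ and $\|z\|_2^2\le2K^{3/2}M^{1/2}$.*

The proof is in Appendix A.1.

**Theorem 3.3 (Lower bound for all metrics).** *Let $\beta\in[1,2)$, and suppose that $K=\lfloor(2-\beta)M^{1/3}/400\rfloor\ge1$. Put $Y=M^{\beta-1}$ and consider*

$$N=M,\quad A=\mathrm{Id},\quad b=\tfrac12\mathbf 1,\quad y=Y\mathbf 1,\quad x^0=5\cdot\mathbf 1,\quad\rho_0=10YM.$$

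*For every variable metric method that takes fewer than $K$ steps, there are a nonnegative Lipschitz convex $R$ with $E(x^0)\le\rho_0$, and valid oracle answers for this $R$, such that the output satisfies*

$$J(x^{\rm out})-\bar J\ge\frac{2-\beta}{800}\,\rho_0.$$

*For $\beta=1$, one BPGM iteration with $\varphi_{\rm sB}$, $\xi=\frac12$ and $\tau=1$ solves each of these problems exactly.*

*Proof.* We may assume that the method takes exactly $K-1$ steps. Apply Proposition 3.2 as follows. For $k<K$, let $q_k$ be the method's $k$-th quadratic plus $(Y-1)\langle\mathbf 1,\cdot\rangle$. Let $q_K=\frac12\|\cdot-x^{\rm out}\|_2^2$. Define

$$R(x)=(Y-1)\|x\|_1+\Lambda\operatorname{dist}(x,\mathcal K),\qquad\Lambda\ge\max_k\|\nabla q_k(a^k)\|_2.$$

Let $x'$ be the projection of $x$ onto $\mathcal K$. By convexity and (i),

$$q_k(x)-q_k(a^k)\ge\langle\nabla q_k(a^k),x-x'\rangle\ge-\Lambda\operatorname{dist}(x,\mathcal K).$$

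So the answers are valid for $R$. The values $R(a^k)=(Y-1)\|a^k\|_1$ do not depend on $\mathcal K$ or $\Lambda$, and can be supplied along with the answers.

Up to an additive constant, on $\mathcal C$ we have

$$J(x)=Y\sum_mG(x_m)+\Lambda\operatorname{dist}(x,\mathcal K),$$

where $G(\frac12)=0$ and, with $s=t+\frac12$,

$$G'(t)=\frac{s^{\beta-1}-1}{Y}+1-s^{\beta-2}.$$

The function $G$ is convex and nonnegative. It satisfies $G''\le2$ for $s\ge\frac78$, and $0\le G'\le2$ for $1\le s\le M$. Also $G'(1)\ge1-(2/3)^{2-\beta}\ge(2-\beta)/3$. Therefore

$$G(t)\le(t-\tfrac12)^2\ \text{ on }[\tfrac38,\tfrac58],\qquad G(t)\le2t\ \text{ on }[\tfrac12,M-1],\qquad G(t)\ge\tfrac{2-\beta}3(t-1)\ \text{ on }[0,\infty).$$

If $x^{\rm out}\in\mathcal K$, then $x^{\rm out}=a^K$, and (ii) gives

$$\sum_mG(x^{\rm out}_m)\ge\frac{2-\beta}{3}\Big(\frac M{16}-\frac M{64}\Big)=\frac{(2-\beta)M}{64}.$$

If $x^{\rm out}\notin\mathcal K$, we enlarge $\Lambda$ until $\Lambda\operatorname{dist}(x^{\rm out},\mathcal K)\ge(2-\beta)YM/64$. On the other hand, (iii) gives

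$$\sum_mG(u_m)\le\|z\|_2^2+2K\big(1+8\sqrt{KM}\big)\le20K^{3/2}M^{1/2}\le\frac{(2-\beta)M}{400}.$$

In both cases $J(x^{\rm out})-J(u)\ge(2-\beta)YM/80$, which is the stated bound.

Since $x^0\in\mathcal K$ and $\bar x\ge0$, formula (3) gives $E(x^0)\le YG'(5)\langle\mathbf 1,x^0-\bar x\rangle\le10YM$. Finally, for $\beta=1$ the function $F-\varphi_{\rm sB}$ is affine, so the BPGM subproblem with $\tau=1$ is problem (1) itself. ∎

**Corollary 3.4.** *Fix $\beta\in[1,2)$ and $0<\varepsilon<(2-\beta)/800$. Over the problems of this section with $M$ observations, the optimal worst-case number of steps with which a variable metric method ensures $J-\bar J\le\varepsilon\rho_0$ is $\Theta(M^{1/3})$ as $M\to\infty$.*

*Proof.* Combine Corollary 3.1 and Theorem 3.3. ∎

For $\beta=2$, the loss is quadratic and one step suffices.

Theorem 3.3 uses a resisting oracle in the sense of Nemirovski and Yudin [19]. The lower bounds for Bregman geometry in [3, 11] hide the smooth term, and those of [23] use isotropic proximal steps. Here $F$ is known and the metric is arbitrary, so no construction with a quadratic $F$ could work.

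### 3.3. The classical proximal Newton method

The damped proximal Newton method takes for $q$ the second-order Taylor polynomial of $F$ at $x^k$. It then chooses $x^{k+1}$ on the segment between $x^k$ and the solution of (2).

**Proposition 3.5.** *For every $M\ge3$, there are a KL problem with $A=\mathrm{Id}$ and $R$ the indicator of a polyhedron, and an admissible non-optimal $x^0$, with the following property. For any step lengths in $[0,1]$, the damped proximal Newton iterates satisfy $J(x^k)-\bar J\ge E(x^0)/25$ for all $k\le(M-1)/2$.*

The proof is in Appendix A.2. Table 1 collects the bounds.

| Method | Steps | Reference |
|---|---|---|
| Damped proximal Newton | $\Omega(M)$ | Proposition 3.5 |
| RPN | $O(M^{1/3})$ | Corollary 3.1 |
| Any variable metric method | $\Omega(M^{1/3})$ | Theorem 3.3 |
| BPGM with $\varphi_{\rm sB}$, on the instances of Theorem 3.3 | one Bregman step | Theorem 3.3 |

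*Table 1. Worst-case cost of a fixed, sufficiently small relative accuracy in regularized KL regression.*

## 4. Conclusions

With a black-box regularizer, deterministic variable metric methods for KL regression need order $M^{1/3}$ steps to gain a fixed factor, and this many steps suffice. Adaptive Euclidean metrics thus remove all condition numbers from the linear rate, but cannot remove the dimension. On the hard instances, the smoothed Burg entropy removes both.

The lower bound does not cover randomized methods, or methods that use the internal structure of a particular regularizer. We do not know whether randomization can lower the exponent.

## Appendix A. Proofs of Section 3

### A.1. Proof of Proposition 3.2

We first show that most coordinate vectors become orthogonal to a given subspace after a small correction. This is a form of the coherence-reducing reweighting of Cohen, Lee, Musco, Musco, Peng and Sidford [9]. We include a proof.

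**Lemma A.1.** *Let $\mathcal U\subset\mathbb R^M$ be a subspace of dimension at most $n$, let $S\subset\{1,\dots,M\}$, and let $\alpha>0$. There are $I\subset S$ with $\#I\ge\#S-n/\alpha$ and a matrix $Q\in\mathbb R^{M\times M}$, vanishing outside $S\times S$, such that:*

- *$e_i-Qe_i\perp\mathcal U$ for every $i\in I$;*
- *every entry of $Q$ has absolute value at most $\alpha$;*
- *every row and every column of $Q$ has squared Euclidean norm at most $\alpha$.*

*Proof.* We work on the coordinates in $S$. Let the $n$ columns of $U$ span the restriction of $\mathcal U$ to $S$. For $\sigma>0$, minimize

$$\log\det\big(\sigma\,\mathrm{Id}+U^\top\operatorname{diag}(\mu)U\big)-\alpha\sum_m\log\mu_m$$

over $\mu\in(0,1]^S$. The first term is bounded, and the second tends to $+\infty$ when a weight tends to zero. So a minimizer exists. Put

$$D=\operatorname{diag}(\mu)^{1/2},\qquad P=DU(\sigma\,\mathrm{Id}+U^\top D^2U)^{-1}U^\top D.$$

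The optimality conditions give $P_{mm}\le\alpha$, with equality if $\mu_m<1$. Since $0\preceq P\preceq\mathrm{Id}$ and $\operatorname{tr}P\le n$, the set $I=\{m:\mu_m=1\}$ has at least $\#S-n/\alpha$ elements. Moreover,

$$U^\top D(\mathrm{Id}-P)=\sigma(\sigma\,\mathrm{Id}+U^\top D^2U)^{-1}U^\top D$$

has operator norm at most $\sqrt\sigma/2$.

Let $\sigma\to0$ along a sequence on which $I$ is constant and $(D,P)$ converges. In the limit, set $Q=DP$. For $i\in I$, the vector $e_i-Qe_i=D(\mathrm{Id}-P)e_i$ is orthogonal to $\mathcal U$. The bounds on $Q$ follow from $P_{mi}^2\le P_{mm}P_{ii}$ and $(P^2)_{mm}\le P_{mm}$. ∎

We now prove the proposition. Note that $M\ge400^3$ and $K^{3/2}\le M^{1/2}/8000$. Set

$$r=4\sqrt{KM},\qquad\alpha=8K/M.$$

We construct points $p^k$, in whose convex hull the answers lie, and hidden points

$$u^k=\tfrac12\mathbf 1+z^k+2r\sum_{j\le k}e_{i_j},\qquad\|z^k\|_\infty\le\tfrac18,\qquad\|z^k\|_2^2\le2k\sqrt{KM}. \tag{13}$$

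We start from $p^0=5\cdot\mathbf 1$ and $z^0=0$, and write $g^j=\nabla q_j(a^j)$. Suppose that $q_k$ is presented, with Hessian $H\succeq0$.

**Step 1: available directions.** Let $\mathcal U$ be spanned by

$$g^1,\dots,g^{k-1},\qquad\nabla q_k(p^0),\dots,\nabla q_k(p^{k-1}),\qquad\nabla q_k(u^{k-1}),\qquad z^{k-1}.$$

Its dimension is at most $3K$. Let $S$ consist of the indices $m\notin\{i_1,\dots,i_{k-1}\}$ with $|z^{k-1}_m|\le\frac1{16}$. By (13), $\|z^{k-1}\|_2^2\le M/4000$, so $\#S\ge0.9M$. Lemma A.1 gives $Q$ and $I$ with $\#I\ge0.9M-3M/8\ge M/2$.

For $i\in I$, write $\tilde e_i=e_i-Qe_i\in\mathcal U^\perp$.

**Step 2: a spike.** Choose $i_k\in I$ that maximizes $\|\tilde e_i\|_H$. Set

$$e=r\tilde e_{i_k},\qquad u^k=u^{k-1}+2e,\qquad z^k=z^{k-1}-2rQe_{i_k}.$$

Only the coordinates of $z$ in $S$ change, each by at most $2r\alpha\le\frac1{16}$. Thus $\|z^k\|_\infty\le\frac18$.

Since $\tilde e_{i_k}\perp z^{k-1}$, we have $|\langle z^{k-1},Qe_{i_k}\rangle|=|z^{k-1}_{i_k}|\le\frac1{16}$. Hence

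$$\|z^k\|_2^2-\|z^{k-1}\|_2^2\le\tfrac r4+4r^2\alpha=\sqrt{KM}+512K^2\le2\sqrt{KM}.$$

This proves (13).

**Step 3: a spread vector that is no longer than the spike.** Include each $i\in I$ in a set $T_k$ independently, with probability $1/(128K)$. Put

$$\zeta_i=32K\,\mathbf 1_{\{i\in T_k\}}-\tfrac14\quad(i\in I),\qquad\zeta_i=0\quad(i\notin I),$$

$$v=\sum_{i\in I}\zeta_i\tilde e_i=\zeta-Q\zeta\in\mathcal U^\perp.$$

The $\zeta_i$ are independent and centered, with variance at most $8K$ and $|\zeta_i|\le32K$. We require

$$\|v\|_H\le\|e\|_H,\qquad\frac{M}{512K}\le\#T_k\le\frac{M}{64K},\qquad\|Q\zeta\|_\infty\le\tfrac1{16}. \tag{14}$$

We bound the three failure probabilities.

- We have $\mathbb E\|v\|_H^2\le8KM\|\tilde e_{i_k}\|_H^2=\frac12\|e\|_H^2$. By Markov's inequality, the first condition fails with probability at most $\frac12$.
- The mean of $\#T_k$ lies between $M/(256K)$ and $M/(128K)$. By Chebyshev's inequality, the second fails with probability at most $1024K/M$.
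- Each $(Q\zeta)_m$ is a sum of independent centered terms bounded by $256K^2/M$, with total variance at most $64K^2/M$. By Bernstein's inequality and a union bound, the third fails with probability at most $2M\exp(-M/(40000K^2))\le2M\exp(-4M^{1/3})$.

These probabilities add up to less than one. We fix an outcome that satisfies (14).

**Step 4: the answer.** Set

$$p^k=u^{k-1}+e+v=\tfrac12(u^{k-1}+u^k)+\zeta-Q\zeta.$$

By (13) and (14), $p^k_m\ge\frac38-\frac14-\frac1{16}+32K\,\mathbf 1_{\{m\in T_k\}}$. Consequently,

$$p^k\ge0,\qquad\sum_{m\in T_k}p^k_m\ge M/16. \tag{15}$$

We answer with a minimizer $a^k=\sum_{j\le k}\pi_jp^j$ of $q_k$ over $\operatorname{conv}\{p^0,\dots,p^k\}$, where the $\pi_j$ are convex weights. Then

$$\langle g^k,p^j-a^k\rangle\ge0\qquad(j\le k). \tag{16}$$

As $\nabla q_k$ is affine, $g^k\in\mathcal U+\pi_kH(e+v)$. Moreover, $u^k-p^k=e-v$ is orthogonal to $\mathcal U$. Therefore

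$$\langle g^k,u^k-a^k\rangle\ge\langle g^k,e-v\rangle=\pi_k\big(\|e\|_H^2-\|v\|_H^2\big)\ge0. \tag{17}$$

**Step 5: consistency.** After round $K$, let

$$\mathcal K=\operatorname{conv}\{p^0,\dots,p^K,u^K\}\subset\mathbb R^M_{\ge0}.$$

Fix $k$. The point $u^K$ and the points $p^j$ with $j>k$ differ from $u^k$ by combinations of the vectors $e$ and $v$ of later rounds. All these vectors are orthogonal to $g^k$. By (16) and (17), $\langle g^k,x-a^k\rangle\ge0$ on $\mathcal K$. This proves (i).

Let $T$ be a set of $\lfloor M/64\rfloor$ indices containing $\bigcup_kT_k$. By (15) and the choice of $p^0$, every $p^j$ has mass at least $M/16$ on $T$. So does every convex combination of them, which proves (ii). Property (iii) is (13) with $k=K$. ∎

### A.2. Proof of Proposition 3.5

Let $K=M-1$, $\Lambda=100K^2$ and $Y=5000K^3$. Take $b=\frac12\mathbf 1$ and $y=(1,\dots,1,Y)$. We use the variables $s_1,\dots,s_K$ and $t=s_M/Y$, in which

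$$F=Y(t-1-\log t)+\sum_{m\le K}(s_m-1-\log s_m).$$

With $t_m=\frac12+\frac{m-1}{2K}$, let $R$ be the indicator of the polyhedron

$$\tfrac12\le t\le1,\qquad s_m\ge1+\Lambda\max\{t-t_m,0\}\quad(m\le K).$$

Start at $t=\frac12$ and $s_1=\dots=s_K=1$. By (3), $E(x^0)\le Y/2$. Taking $t=1$ and the smallest feasible $s_m$ shows that $\bar J\le K\Lambda/2=Y/100$.

We claim that the $k$-th iterate has $s_m=1$ for $k<m\le K$, and hence $t\le t_{k+1}$ if $k<K$. This holds for $k=0$. Assume it for some $k<K$, and let $(s',t')$ minimize the Newton model.

Suppose that $t'>t_{k+2}$. Then we can lower $t'$ at unit speed and $s'_{k+1}$ at speed $\Lambda$ while staying feasible. The model decreases at the rate

$$Y\Big(1-\frac1t\Big)+Y\,\frac{t'-t}{t^2}+\Lambda(s'_{k+1}-1)>-Y+\frac{\Lambda^2}{2K}=0,$$

which contradicts optimality. So $t'\le t_{k+2}$.

For $m>k+1$, the constraint on $s'_m$ is then $s'_m\ge1$, and its model term is $\frac12(s'_m-1)^2$. Thus $s'_m=1$. The next iterate lies on the segment to $(s',t')$, which proves the claim.

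For $k\le K/2$ we therefore have $t\le\frac34$, and

$$J(x^k)-\bar J\ge Y\big(\log\tfrac43-\tfrac14\big)-\frac Y{100}\ge\frac Y{50}\ge\frac{E(x^0)}{25}.\qquad∎$$
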